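\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A short proof of the condition $\delta_{ts}<t/(4-t)$ for signal
recovery with tight frames via $l_1$-analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}~~Huang, Wang, Zhang and Wang proved that $l_1$-analysis stably
recovers signals that are nearly $s$-sparse in a tight frame $D$ when the
$D$-restricted isometry constant satisfies $\delta_{ts}<t/(4-t)$ with $0<t<4/3$.
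We give a short, self-contained proof of their theorem, with error constants no
larger than theirs. The proof tests the restricted isometry property on vectors
whose support is divided in the ratio $3:1$ between the $s$ largest coefficients
of the error and the remaining ones. One identity with two terms then covers the
whole range of $t$. It replaces the combinatorial identities of Zhang and Li and
the separate arguments for $t<1$ and $t\geq1$. For $D=I$ this is a short proof of
the sharp bound conjectured by Cai and Zhang and established by Zhang and Li.

{\bf Keywords.}~~Compressed sensing; $l_1$-analysis; restricted isometry
property; tight frames.
\end{quote}

{\bf AMS Classification(2010)}:~~94A12, 42C15

\section{Introduction}

Compressed sensing asks for a signal $f\in\R^N$ to be reconstructed from data
\[
b=\Phi f+z,
\]
where the matrix $\Phi\in\R^{M\times N}$ is given, $M$ is typically much smaller
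than $N$, and $z$ is noise. Many signals become sparse only after expansion in a
redundant system. We take this system to be a tight frame, that is, a matrix
$D\in\R^{N\times d}$ with $DD^*=I$, where $D^*$ is the transpose. Thus
\[
\|D^*h\|_2=\|h\|_2\quad(h\in\R^N),\qquad \|Du\|_2\leq\|u\|_2\quad(u\in\R^d).
\]
When $D^*f$ is close to a sparse vector, $f$ can be estimated by the
$l_1$-analysis program
\begin{equation}\label{eq:program}
\tilde f\in\arg\min_{g\in\R^N}\|D^*g\|_1\quad\text{subject to}\quad
\Phi g-b\in\mathcal B .
\end{equation}
The set $\mathcal B$ describes the noise. It will be either the ball
$\mathcal B_0(\varepsilon)=\{z:\|z\|_2\leq\varepsilon\}$ or the Dantzig selector
set $\mathcal B_1(\zeta)=\{z:\|D^*\Phi^*z\|_\infty\leq\zeta\}$. Guarantees for
\eqref{eq:program} use the following form of the restricted isometry property,
due to Cand\`es, Eldar, Needell and Randall \cite{CENR}. A vector $u$ is called
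$k$-sparse if its number $\|u\|_0$ of nonzero entries is at most $k$.

\begin{definition}
($D$-RIP) For an integer $k\geq1$, the constant $\delta_k$ is the least
$\delta\geq0$ such that
\[
(1-\delta)\|Du\|_2^2\leq\|\Phi Du\|_2^2\leq(1+\delta)\|Du\|_2^2
\]
for every $k$-sparse $u\in\R^d$. As usual, an order that is not an integer is
rounded up.
\end{definition}

Early sufficient conditions for stable recovery were $\delta_{2s}<0.08$
\cite{CENR} and $\delta_s<0.307$ \cite{LLS}. Zhang and Li \cite{ZL15} relaxed them
to $\delta_{2s}<\sqrt2/2$ and $\delta_s<1/3$. For $D=I$, Cai and Zhang
\cite{CZ13,CZ14} found the sharp thresholds for $\delta_{ts}$ when $t=1$ and when
$t\geq4/3$. For $0<t<4/3$ they showed that the threshold is at most $t/(4-t)$,
proved that this value suffices when $t<1$ and $ts$ is even, and conjectured that
it suffices throughout. Zhang and Li \cite{ZL18} proved the conjecture. Huang,
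Wang, Zhang and Wang \cite{HWZW} then extended the result to all tight frames.

The proofs for the range $0<t<4/3$ that we know of all use the construction of
\cite{ZL18}. This includes the recent treatment of the LASSO by R.~Y.~Zhang
\cite{RYZ}. Call the $s$ largest coefficients of the error its \emph{head} and the
others its \emph{tail}. In the form given in \cite{HWZW}, the construction splits
$ts$ into two nearly equal integers, sums over two families of subsets of the
head, and decomposes the tail into sparse vectors in three ways. The sums are
combined through one combinatorial identity when $t<1$ and through another when
$t\geq1$, and each identity needs its own estimates. For $t<1$ the noise term also
requires a comparison between isometry constants of different orders.

In this paper we prove the theorem of \cite{HWZW} from one random subset of the
head, one sparse vector in the tail, and the identity \eqref{eq:identity} below.
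Two observations make this possible. First, we subtract the measurement form from
its upper bound. The resulting form is still nonnegative on sparse vectors, and
Jensen's inequality for it points in the direction we need. Second, if $m$
coordinates are taken from the head and $n\leq m$ from the tail, the inequality we
obtain is linear in $(m,n)$, and at $m=3n$ it is exactly the required estimate.
Linearity takes care of rounding. The ratio $3:1$ also explains the endpoint
$t=4/3$, since the head has room for $3ts/4$ coordinates precisely when
$t\leq4/3$.

Section 2 proves three lemmas. Section 3 states the recovery results, Section 4
proves the main theorem, and Section 5 concludes.

\section{Some technical lemmas}

Throughout, $s$ is an integer with $1\leq s\leq d$, and $e_1,\dots,e_d$ is the
standard basis of $\R^d$. For $u\in\R^d$ and an index set $T$, the vector $u_T$
agrees with $u$ on $T$ and vanishes on the complement $T^c$. The vector $u_{[s]}$
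keeps $s$ entries of $u$ of largest magnitude and sets the others to zero. For a
symmetric bilinear form $Q$ on $\R^d$ we write $Q(u)=Q(u,u)$.

The first lemma deals with the tail. It is a dual form of the sparse
representation of a polytope due to Cai and Zhang \cite{CZ14} and to Xu and Xu
\cite{XX}.

\begin{lemma}\label{lem:tail}
Let $n,r\geq0$ be real numbers, let $J\subset\{1,\dots,d\}$, and put
\[
P=\{v\in\R^d:\ v=v_J,\ \|v\|_\infty\leq r,\ \|v\|_1\leq nr\}.
\]
Every linear functional attains its maximum over $P$ at some
$\lceil n\rceil$-sparse vector $v$ with $\|v\|_2^2\leq nr^2$.
\end{lemma}

\begin{proof}
The maximum is attained at a vertex $v$ of $P$. At most one index $j$ has
$0<|v_j|<r$. Indeed, given two such indices $i,j$, both vectors
$v\pm\theta(\sgn(v_i)e_i-\sgn(v_j)e_j)$ would lie in $P$ for small $\theta>0$.
Hence either $v=0$ or $(\|v\|_0-1)r<\|v\|_1\leq nr$, so
$\|v\|_0\leq\lceil n\rceil$. Finally,
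$\|v\|_2^2\leq\|v\|_\infty\|v\|_1\leq nr^2$.
\end{proof}

The second lemma deals with the head. It says that, for sampling without
replacement, Jensen's inequality needs nonnegativity only on $2$-sparse vectors.

\begin{lemma}\label{lem:head}
Let $Q$ be a symmetric bilinear form with $Q(w)\geq0$ for all $2$-sparse $w$. Let
$a$ be supported in a set $T$ of size $s$, and let $u=a_\Pi$, where $\Pi$ is a
uniformly random subset of $T$ of size $m$, $1\leq m\leq s$. Then
\[
\E u=\frac ms\,a,\qquad \E\|u\|_2^2=\frac ms\|a\|_2^2,\qquad
\E Q(u)\geq\frac{m^2}{s^2}\,Q(a).
\]
\end{lemma}

\begin{proof}
Each $i\in T$ lies in $\Pi$ with probability $m/s$, which gives the equalities.
The inequality is trivial if $m=s$. Otherwise put
$\gamma=\frac{m(s-m)}{s^2(s-1)}>0$. The indicators of the events $i\in\Pi$ have
variance $\frac ms-\frac{m^2}{s^2}=(s-1)\gamma$ and pairwise covariance
$\frac{m(m-1)}{s(s-1)}-\frac{m^2}{s^2}=-\gamma$. So, with all indices in $T$,
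\begin{align*}
\E Q(u)-Q(\E u)&=(s-1)\gamma\sum_iQ(a_ie_i)-\gamma\sum_{i\neq j}Q(a_ie_i,a_je_j)\\
&=\gamma\sum_{i<j}Q(a_ie_i-a_je_j)\geq0.\qedhere
\end{align*}
\end{proof}

The third lemma is the main step.

\begin{lemma}\label{lem:key}
Let $0<t\leq4/3$, $k=\lceil ts\rceil\geq2$ and $\delta\geq0$. Let $Q$ be a
symmetric bilinear form such that
\begin{equation}\label{eq:local}
0\leq Q(w)\leq2\delta\|w\|_2^2\qquad\text{for all $k$-sparse }w.
\end{equation}
Suppose that $a$ is supported in a set $T$ of size $s$, and that $c$ is supported
in $T^c$ with $\|c\|_\infty\leq r$ and $\|c\|_1\leq sr$. Then
\begin{equation}\label{eq:key}
Q(a,a+c)\leq\frac{\delta}{t}\left(3\|a\|_2^2+sr^2\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=\min\{k,4s/3\}$. Then $\kappa\geq ts$, with equality when $ts$ is an
integer. Call an integer $m$ \emph{admissible} if
$\kappa/2\leq m\leq\min\{\kappa,s\}$. Fix such an $m$ and put $n=\kappa-m$, so that
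$0\leq n\leq m\leq s$.

Let $u$ be the random vector of Lemma \ref{lem:head}. Let $v$ be the vector given
by Lemma \ref{lem:tail} for $J=T^c$ and the functional $Q(a,\cdot)$. Since
$(n/s)c\in P$,
\begin{equation}\label{eq:cross}
\E Q(u,v)=\frac ms\,Q(a,v)\geq\frac{mn}{s^2}\,Q(a,c).
\end{equation}
Bilinearity and $m+n=\kappa$ give
\begin{equation}\label{eq:identity}
\kappa\big[(m-n)Q(u)+2mQ(u,v)\big]=m^2Q(u+v)-Q(nu-mv).
\end{equation}
The supports of $u$ and $v$ are disjoint and have total size at most
$m+\lceil n\rceil=\lceil\kappa\rceil\leq k$. By \eqref{eq:local}, the right side of
\eqref{eq:identity} is therefore at most $2\delta m^2(\|u\|_2^2+nr^2)$. Take
expectations, and use Lemma \ref{lem:head}, $m\geq n$ and \eqref{eq:cross}:
\[
\kappa\,\frac{m^2}{s^2}\big[(m-n)Q(a)+2nQ(a,c)\big]
\leq2\delta m^2\Big(\frac ms\|a\|_2^2+nr^2\Big).
\]
That is,
\begin{equation}\label{eq:linear}
(m-n)Q(a)+2nQ(a,c)\leq\frac{2\delta s}{\kappa}\left(m\|a\|_2^2+nsr^2\right).
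\end{equation}

With $n=\kappa-m$, both sides of \eqref{eq:linear} are affine in $m$. Hence
\eqref{eq:linear} holds for every real $m$ in the convex hull of the admissible
integers. This hull contains $3\kappa/4$. Indeed, if $\kappa=4s/3$, then
$3\kappa/4=s$ is admissible. Otherwise $\kappa=k$, and
\[
k/2\leq\lfloor3k/4\rfloor\leq\lceil3k/4\rceil\leq\min\{k,s\},
\]
where the first inequality is clear for $k=2$ and follows from
$\lfloor3k/4\rfloor\geq(3k-3)/4$ for $k\geq3$. Now put $m=3\kappa/4$ and
$n=\kappa/4$ in \eqref{eq:linear}, divide by $\kappa/2$, and use
$s/\kappa\leq1/t$. This gives \eqref{eq:key}.
\end{proof}

\begin{remark}
Averaging over subsets of the head and the pair of test vectors in
\eqref{eq:identity} are taken from the Zhang--Li construction \cite{ZL18}. Up to
scaling, the same pair occurs inside the sum $(4.10)$ of \cite{HWZW}. To our
knowledge, the new points are the use of Lemma \ref{lem:head} for a form
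satisfying \eqref{eq:local}, the resulting linear inequality \eqref{eq:linear}, and
the choice $m=3n$.
\end{remark}

\section{Main results}

\noindent A. Bounded Noise
\medskip

Let $\tilde f^{ABP}$ and $\tilde f^{ADS}$ denote arbitrary solutions of
\eqref{eq:program} with $\mathcal B=\mathcal B_0(\varepsilon)$ and
$\mathcal B=\mathcal B_1(\zeta)$, respectively. Write
\[
\rho=\frac{\|D^*f-(D^*f)_{[s]}\|_1}{\sqrt s}.
\]
The following is Theorem 3.1 of \cite{HWZW}.

\begin{theorem}\label{thm:main}
Let $D$ be a tight frame, and let $0<t<4/3$ with $\lceil ts\rceil\geq2$. Assume
that $\delta:=\delta_{ts}<t/(4-t)$. Then
\begin{align*}
\|\tilde f^{ABP}-f\|_2&\leq A\varepsilon+B\rho
&&\text{if }z\in\mathcal B_0(\varepsilon),\\
\|\tilde f^{ADS}-f\|_2&\leq C\zeta+B\rho
&&\text{if }z\in\mathcal B_1(\zeta),
\end{align*}
where, with $\Delta=t+(t-4)\delta>0$ and $\tilde t=\max\{t,\sqrt t\}$,
\[
A=\frac{2\sqrt2\,\tilde t\sqrt{1+\delta}}{\Delta},\qquad
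B=\frac{4\sqrt2\,\delta+2\sqrt2\sqrt{\Delta\delta}}{\Delta}+\frac{\sqrt2}{2},\qquad
C=\frac{2\sqrt{2s}\,t}{\Delta}.
\]
\end{theorem}

\begin{remark}
The constants $A$ and $B$ are those of \cite{HWZW}. The constant $C$ is stated
there with $\tilde t$ in place of $t$, so ours is the same for $t\geq1$ and smaller
for $t<1$. The proof covers nonintegral $ts$, including the case
$\lceil ts\rceil\geq4s/3$.
\end{remark}

\begin{remark}
The hypothesis $\lceil ts\rceil\geq2$ is implicit in \cite{HWZW}, whose proof
writes the order as a sum of two positive integers. It is known to be necessary
\cite{CZ13}. For example, $D=I$ and $\Phi=(1,\dots,1)$ give $\delta_1=0$, although
$\Phi e_1=\Phi e_2$.
\end{remark}

\begin{remark}
For $D=I$, Theorem \ref{thm:main} is the theorem of Zhang and Li \cite{ZL18}, and
the threshold $t/(4-t)$ is sharp \cite[Proposition 4.2]{CZ14}.
\end{remark}

The case $\varepsilon=\rho=0$ gives exact recovery.

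\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, if $b=\Phi f$ and $D^*f$ is
$s$-sparse, then $f$ is the unique solution of \eqref{eq:program} with
$\mathcal B=\{0\}$.
\end{corollary}

\noindent B. Gaussian Noise
\medskip

The Gaussian result of \cite{HWZW} follows just as it does there. Let
$z\sim N(0,\sigma^2I)$, and put
\[
\varepsilon=\sigma\sqrt{M+2\sqrt{M\log M}},\qquad \zeta=2\sigma\sqrt{2\log d}.
\]
By \cite[Lemma III.3]{LLS}, if $\delta_1<1$, then the events
$z\notin\mathcal B_0(\varepsilon)$ and $z\notin\mathcal B_1(\zeta)$ have
probability at most $1/M$ and $1/(d\sqrt{2\pi\log d})$, respectively. Since
$\delta_1\leq\delta_{ts}<1$, Theorem \ref{thm:main} yields the following.

\begin{theorem}
Under the hypotheses of Theorem \ref{thm:main}, and with $z$, $\varepsilon$ and
$\zeta$ as above, $\|\tilde f^{ABP}-f\|_2\leq A\varepsilon+B\rho$ with probability
at least $1-1/M$, and $\|\tilde f^{ADS}-f\|_2\leq C\zeta+B\rho$ with probability at
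least $1-1/(d\sqrt{2\pi\log d})$.
\end{theorem}

\section{Proofs of main results}

The tail bound in Step 1 and the final computation in Step 4 are standard, and we
carry them out as in \cite{HWZW}.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $\tilde f$ be either estimator, and put $h=\tilde f-f$ and $x=D^*h$. Let $T$
index $s$ entries of $x$ of largest magnitude, and put
\[
a=x_T,\qquad c=x_{T^c},\qquad X=\|a\|_2 .
\]

\emph{Step 1: the tail.} Let $S$ index $s$ entries of $y=D^*f$ of largest
magnitude, so that $\|y_{S^c}\|_1=\sqrt s\,\rho$. Since $f$ is feasible for
\eqref{eq:program},
\[
\|y\|_1\geq\|y+x\|_1\geq\|y_S\|_1-\|x_S\|_1+\|x_{S^c}\|_1-\|y_{S^c}\|_1 .
\]
Thus $\|x_{S^c}\|_1\leq\|x_S\|_1+2\sqrt s\,\rho$. By the choice of $T$, we have
$\|c\|_1\leq\|x_{S^c}\|_1$, $\|x_S\|_1\leq\|a\|_1\leq\sqrt s\,X$ and
$s\|c\|_\infty^2\leq X^2$. Hence
\begin{equation}\label{eq:cone}
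\|c\|_1\leq\sqrt s\,(X+2\rho),\qquad \|c\|_\infty\leq X/\sqrt s .
\end{equation}

\emph{Step 2: the noise.} We claim that
\begin{equation}\label{eq:noise}
t\ip{\Phi Da}{\Phi h}\leq\eta X,\qquad\text{where }
\eta=\begin{cases}
2\tilde t\sqrt{1+\delta}\,\varepsilon&\text{for }\tilde f^{ABP},\\
2t\sqrt s\,\zeta&\text{for }\tilde f^{ADS}.
\end{cases}
\end{equation}
For $\tilde f^{ADS}$, feasibility of $f$ and $\tilde f$ gives
$\|D^*\Phi^*\Phi h\|_\infty\leq2\zeta$, and the claim follows from
$\|a\|_1\leq\sqrt s\,X$. For $\tilde f^{ABP}$, feasibility gives
$\|\Phi h\|_2\leq2\varepsilon$. Lemma \ref{lem:head}, applied to the form
$\ip{\Phi D\,\cdot}{\Phi D\,\cdot}$ with $m=\min\{k,s\}$ and $k=\lceil ts\rceil$,
yields
\[
\|\Phi Da\|_2^2\leq\frac{s^2}{m^2}\,\E\|\Phi Du\|_2^2\leq\frac sm(1+\delta)X^2
\leq\max\{1,1/t\}(1+\delta)X^2 .
\]
The claim now follows from the Cauchy--Schwarz inequality.

\emph{Step 3: the head.} Define
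\[
Q(u,v)=\delta\ip uv+\ip{Du}{Dv}-\ip{\Phi Du}{\Phi Dv}.
\]
For $k$-sparse $w$, the $D$-RIP gives
$\big|Q(w)-\delta\|w\|_2^2\big|\leq\delta\|Dw\|_2^2\leq\delta\|w\|_2^2$, so
\eqref{eq:local} holds. Since $Dx=h$ and $\ip{Da}{h}=\ip ax=X^2$,
\[
Q(a,a+c)=(1+\delta)X^2-\ip{\Phi Da}{\Phi h}.
\]
By \eqref{eq:cone}, Lemma \ref{lem:key} applies with $r=(X+2\rho)/\sqrt s$.
Together with \eqref{eq:noise}, it gives
$t(1+\delta)X^2-\eta X\leq\delta\big(3X^2+(X+2\rho)^2\big)$, that is,
\begin{equation}\label{eq:quadratic}
\Delta X^2\leq(\eta+4\delta\rho)X+4\delta\rho^2 .
\end{equation}

\emph{Step 4: the error.} If $X^2\leq pX+q$ with $p,q\geq0$, then
$X\leq p+\sqrt q$. So \eqref{eq:quadratic} implies
\[
X\leq\frac{\eta+(4\delta+2\sqrt{\Delta\delta})\rho}{\Delta}.
\]
By \eqref{eq:cone},
\[
\|h\|_2^2=\|x\|_2^2\leq X^2+\|c\|_\infty\|c\|_1\leq2X^2+2X\rho\leq2(X+\rho/2)^2 .
\]
Therefore $\|h\|_2\leq\sqrt2\,\eta/\Delta+B\rho$. The first term equals
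$A\varepsilon$ for $\tilde f^{ABP}$ and $C\zeta$ for $\tilde f^{ADS}$.
\end{proof}

\section{Conclusions}

The recovery condition $\delta_{ts}<t/(4-t)$ and the error bounds of \cite{HWZW}
follow from one inequality, \eqref{eq:key}, for forms that are nonnegative and
bounded on sparse vectors. That inequality comes from the identity
\eqref{eq:identity}, with the support shared between head and tail in the ratio
$3:1$. The argument is the same on both sides of $t=1$, and the proof of Theorem
\ref{thm:main} relies on no result from the compressed sensing literature.

\end{document}
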